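# On Linearly Structured Symmetric Factors of Hankel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Every real positive definite $n\times n$ Hankel matrix, and its inverse, can be written as $BB^*-CC^*$ with $B$ and $C$ taken from a fixed linear space of dimension $O(n)$. We ask how large the space must be if subtraction is not allowed. The answer is exactly $n(n+1)/2$, so the Hankel structure saves nothing over the Cholesky factorization. This holds even if $BB^*$ only has to be a spectral approximation within a fixed factor $K$. For condition number at most $2^\ell$, with $\ell$ at least a large constant times $n+\log K$, we prove a lower bound of $\Omega(n\min\{n,\ell/\log(nK)\})$ and match it for $n^4\le K\le 2^{\sqrt n}$. In contrast, over the real numbers there is always an exact factor that is a product of $O(\log\log n)$ matrices from fixed linear spaces of total dimension $O(n)$.

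## 1 Introduction

Many fast algorithms for structured matrices rest on formulas that assemble a matrix from a few vectors by fixed linear operations. The standard example is the Gohberg–Semencul formula, which expresses the inverse of a positive definite Toeplitz matrix as $BB^*-CC^*$ with $B$ and $C$ triangular Toeplitz [GS72, KKM79]. Ghadiri [Gha23] gave a decomposition of the same shape for Hankel matrices. His factors are built from $O(\log n)$ vectors by shifts, permutations, projections and fixed unitary transformations.

The two terms of such a difference can be much larger than the matrix they represent, and the cancellation costs precision. Ghadiri therefore conjectured that, for positive definite Hankel matrices and their inverses, some representation of a single factor $B$ can be computed equally fast. He also noted that his applications only need the cancellation to be polynomially bounded.

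These conjectures leave the form of the representation open. We ask whether it can have the form that works for differences:

> *What is the least dimension of a linear space of matrices that contains a symmetric factor of every positive definite Hankel matrix, or of every inverse of one?*

The space may be arbitrary, its matrices may have any number of columns, and the factor may depend on the input in any way. We have not found this question in the literature. Table 1 summarizes our answers, each of which holds both for Hankel matrices and for their inverses.

**Table 1.** Number of linear parameters. Here $K$ is the spectral approximation factor.

| Representation | Parameters |
|---|---|
| $BB^*-CC^*$ (classical) | $O(n)$ |
| $BB^*$, for any fixed $K\ge1$ | exactly $n(n+1)/2$ |
| $BB^*$, condition number $\le2^\ell$, for $\ell\ge c_0(n+\log K)$ and $n^4\le K\le2^{\sqrt n}$ | $\Theta(n\min\{n,\ell/\log K\})$ |
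| $BB^*$, exact, with $B$ a product of at most $2j+1$ matrices | $O(n^{1+1/(2^j-1)})$ |

**Outline.** Section 1.1 fixes notation, Section 2 states the results, and Section 3 relates them to earlier work. Section 4 determines the dimension when the condition number is unrestricted. Section 5 proves a key lemma on moving subspaces, which Section 6 uses for the quantitative lower bound. Section 7 gives the matching construction, Section 8 treats products, and Section 9 concludes.

### 1.1 Notation and Preliminaries

Rows and columns are indexed from zero, and logarithms are in base two. We write $\kappa(M)$ for the condition number, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. Let $\mathcal H_n$ be the set of real positive definite $n\times n$ Hankel matrices, and let $\mathcal H_n(\ell)$ consist of those with $\kappa\le2^\ell$. For a family $\mathcal C$, the family of inverses is $\mathcal C^{-1}$.

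Let $v(x)=(1,x,\dots,x^{n-1})^\top$. We identify polynomials with their coefficient vectors, and a matrix $B$ with the row vector of polynomials $B(x)=v(x)^\top B$. For a set $P$ of $n$ real numbers, $V_P$ is the matrix with columns $v(p)$, $p\in P$. The translation matrix $S_t$ is defined by $v(x+t)=S_tv(x)$. Its entries are polynomials in $t$ of degree less than $n$, and $S_t^{-1}=S_{-t}$.

**Definition 1 (Factor dimension).** For $K\ge1$, a matrix $B\in\mathbb C^{n\times N}$ is a *$K$-factor* of a positive definite matrix $M$ if $M\preceq BB^*\preceq KM$. For a family $\mathcal C$, let $d_K(\mathcal C)$ be the least dimension of a complex linear space $\mathcal L\subseteq\mathbb C^{n\times N}$, with $N$ arbitrary, that contains a $K$-factor of every member of $\mathcal C$.

If $M=FF^*$ with $F$ invertible, the $K$-factors of $M$ are the matrices $FU$ with $I\preceq UU^*\preceq KI$. A fixed invertible congruence of $\mathcal C$ does not change $d_K(\mathcal C)$. If $M=BB^*-CC^*$ and $BB^*\preceq KM$, then $B$ is a $K$-factor, so our lower bounds also cover differences with bounded cancellation.

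We use three classical facts.

**Fact 1 (Gaussian quadrature; see [BT17]).** $\mathcal H_n$ consists of the matrices $V_PW^2V_P^\top$, where $P$ is a set of $n$ reals and $W$ is positive diagonal.

**Fact 2 (Cayley transform).** Let $\Psi$ have as its rows the coefficient vectors of $(x-i)^j(x+i)^{n-1-j}$, $0\le j<n$. Then $H\mapsto\Psi H\Psi^*$ maps the real Hankel matrices onto the Hermitian Toeplitz matrices, and $\kappa(\Psi)\le4^n$.

Indeed, the $j$-th polynomial times the conjugate of the $j'$-th depends only on $j-j'$, and both matrix spaces have real dimension $2n-1$. The rows of $\Psi$ have 1-norm at most $2^{n-1}$. Expanding $x$ and $1$ in terms of $x\pm i$ shows that the rows of $\Psi^{-1}$ have 1-norm at most $1$.

**Fact 3 (Markov's inequality).** A polynomial $\Omega$ of degree at most $D$ with values in an inner product space satisfies $\max_{[0,1]}\|\Omega'\|\le2D^2\max_{[0,1]}\|\Omega\|$.

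## 2 Results and Conjectures

By the Cholesky factorization, the triangular matrices contain a factor of every positive definite matrix. Our first result says that no smaller space works for Hankel matrices, although they have only $2n-1$ degrees of freedom.

**Theorem 4.** For every $n\ge1$ and every $K\ge1$,
$$d_K(\mathcal H_n)=d_K(\mathcal H_n^{-1})=\frac{n(n+1)}2 .$$

The proof uses arbitrarily ill-conditioned matrices. To address fixed-point arithmetic, we next bound the condition number by $2^\ell$. Every member of $\mathcal H_n$ has condition number exponential in $n$ [Bec00], so $\ell=\Omega(n)$ is the only relevant range.

**Theorem 5.** There is an absolute constant $c_0$ with the following property. Let $n\ge6$, $K\ge1$ and $\ell\ge c_0(n+\log K)$, and let $\mathcal C$ be $\mathcal H_n(\ell)$ or $\mathcal H_n(\ell)^{-1}$.

(a) $d_K(\mathcal C)=\Omega\big(n\min\{n,\ \ell/\log(nK)\}\big)$.

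(b) If $K\ge n^4$, then $d_K(\mathcal C)=O\big(n\min\{n,\ \sqrt n+\ell/\log K\}\big)$.

In particular, $d_K(\mathcal C)=\Theta(n\min\{n,\ell/\log K\})$ for $n^4\le K\le2^{\sqrt n}$.

By Fact 2, Theorems 4 and 5 also hold for Hermitian positive definite Toeplitz matrices and their inverses, with a larger $c_0$. In the error model of [Gha23] we obtain the following.

**Corollary 6.** Let $n\ge6$ and $\ell\ge8c_0n$. Suppose that for every $H\in\mathcal H_n(\ell)$ with integer entries of size at most $2^\ell$, a fixed linear space $\mathcal L$ contains a matrix $B$ with $\|H-BB^*\|_F<2^{-\ell}$. Then $\dim\mathcal L=\Omega(n^2/\log n)$. The same holds with $H^{-1}-BB^*$ in place of $H-BB^*$.

The picture changes once a few structured matrices may be multiplied.

**Theorem 7.** Let $n\ge2$ and $j\ge1$, and let $\mathcal C$ be $\mathcal H_n$ or $\mathcal H_n^{-1}$. There are real linear spaces of matrices $\mathcal L_1,\dots,\mathcal L_k$, with $k\le2j+1$ and
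$$\sum_i\dim\mathcal L_i=O\big(n^{1+1/(2^j-1)}\big),$$
such that every $M\in\mathcal C$ equals $BB^\top$ for some product $B=B_1\cdots B_k$ with $B_i\in\mathcal L_i$. The matrix $B$ has fewer than $2n$ columns, and the implied constant is absolute. In particular, $2\log\log n+O(1)$ matrices and total dimension $O(n)$ suffice.

Theorem 7 is an existence statement over the reals, with no claim about running time or bit complexity. We believe that some growth in $k$ is needed, but we can prove this only for $k=1$.

**Conjecture 8.** For every fixed $k$ there is $\varepsilon_k>0$ such that any spaces $\mathcal L_1,\dots,\mathcal L_k$ with the factorization property of Theorem 7 have total dimension $\Omega(n^{1+\varepsilon_k})$.

## 3 Motivation and Related Work

### 3.1 Symmetric Factors in Block-Krylov Methods

The application in [Gha23] factors the inverse of the block-Hankel matrix of Peng and Vempala [PV21] and then writes the factor down explicitly. Linear structure is convenient for this step, because every block of the factor is a scalar combination of stored blocks and no block products are needed. Linear system solvers have since advanced further [Kel26], and our question is independent of their running times.

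A linear scheme that works for all block sizes works in particular for block size one. Theorem 5 and Corollary 6 therefore rule out such schemes with $\tilde O(n)$ stored blocks. This covers both conjectures of [Gha23] and the variant with polynomially bounded cancellation in its conclusion. We do not refute those conjectures, since they allow nonlinear representations.

### 3.2 Lower Bounds for Factorizations

The closest lower bounds we know measure different quantities. Averkov [Ave19] showed that the cone of univariate sums of squares of degree $2n-2$, which is dual to the closure of $\mathcal H_n$, has no lifted description by finitely many linear matrix inequalities of order less than $n$. Kumar and Volk [KV19] constructed explicit positive semidefinite matrices all of whose symmetric factors have $\Omega(n^2)$ nonzero entries. Their bound concerns sparsity, whereas our spaces may consist of dense matrices.

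Products of matrices from structured classes are studied in [YL16, JK26], where there is no freedom to choose among symmetric factors. In quantum information terms, $d_1$ is the least dimension of a subspace containing a purification of each state in a family. This is an exact, single-copy relative of the compression problem in [Hor00].

### 3.3 Upper Bounds and Techniques

A positive definite Hankel matrix is within $\epsilon\|H\|_2$ of a matrix of rank $O(\log n\log(1/\epsilon))$ [BT17]. Small spaces therefore suffice for coarse additive error. Our bounds concern factors that also capture the small eigenvalues.

The freedom to choose the factor is essential in Theorem 7, as an argument of Shoup and Smolensky [SS96] shows. Suppose that every $V_P$ is a product of $k$ matrices from fixed spaces of total dimension $d$. The $n^n$ products of one entry from each column are then linearly independent polynomials of degree $kn$ in $d$ variables. Hence $\binom{d+kn}{kn}\ge n^n$, and $d=O(n)$ forces $k=\Omega(\log n)$. Our factors need exponentially fewer matrices than the Vandermonde factor.

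Several ingredients are borrowed:

- Lemma 9 is a one-variable case of the Borel invariance of generic initial subspaces [Gal74].
- Section 6 maps a grid into the integers and exploits strict convexity, as Behrend did [Beh46].
- Section 7 uses Szegő's recurrence, whose transfer matrices also underlie superfast Toeplitz solvers [AG88].
- Section 8 uses the fact that a Cauchy matrix with interlacing nodes can be scaled to be orthogonal, as in [GE94].

## 4 Linear Factors of Hankel Matrices and Their Inverses

Fix a linear space $\mathcal L\subseteq\mathbb C^{n\times N}$. For real $t$ define
$$\mathcal L_j(t)=\{B\in\mathcal L: B^{(i)}(t)=0\text{ for all }i<j\},\qquad \mathcal W_j(t)=\{B^{(j)}(t):B\in\mathcal L_j(t)\},$$
where $B^{(i)}$ is the $i$-th derivative of $B(x)$. We have $\mathcal W_j(t)\cong\mathcal L_j(t)/\mathcal L_{j+1}(t)$ and $\mathcal L_n(t)=0$, so
$$\dim\mathcal L=\sum_{j=0}^{n-1}\dim\mathcal W_j(t).\tag{1}$$

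**Lemma 9.** For all but finitely many $t$, we have $\mathcal W_0(t)\supseteq\mathcal W_1(t)\supseteq\dots\supseteq\mathcal W_{n-1}(t)$.

*Proof.* Each $\mathcal L_j(t)$ is the kernel of a matrix that depends polynomially on $t$. Outside a finite set, all these matrices have locally constant rank. At such a point $t$, any $B\in\mathcal L_{j+1}(t)$ extends to a smooth family $B_s\in\mathcal L_{j+1}(s)$ with $B_t=B$.

Let $\dot B\in\mathcal L$ be the derivative of this family at $s=t$. Differentiating $B_s^{(i)}(s)=0$ gives
$$\dot B^{(i)}(t)=-B^{(i+1)}(t)\qquad(i\le j).$$
Thus $\dot B\in\mathcal L_j(t)$, and $B^{(j+1)}(t)=-\dot B^{(j)}(t)\in\mathcal W_j(t)$. ∎

Let $A_{t,\epsilon}=S_t\operatorname{diag}(1,\epsilon,\dots,\epsilon^{n-1})$, so that $A_{t,\epsilon}v(x)=v(t+\epsilon x)$. A two-parameter family of matrices already forces the full dimension.

**Lemma 10.** Let $M_0$ be positive definite. If $\mathcal L$ contains a $K$-factor of $A_{t,\epsilon}^{-\top}M_0A_{t,\epsilon}^{-1}$ for all $t\in\mathbb R$ and $\epsilon>0$, then $\dim\mathcal L\ge n(n+1)/2$.

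*Proof.* Fix $t$ as in Lemma 9, and let $B_\epsilon\in\mathcal L$ be the given factors. Then $U_\epsilon=A_{t,\epsilon}^\top B_\epsilon$ is a $K$-factor of $M_0$. Since $U_\epsilon(x)=B_\epsilon(t+\epsilon x)$, its $j$-th row is $\epsilon^jB_\epsilon^{(j)}(t)/j!$.

The matrices $U_\epsilon$ are bounded, so they converge to some $U$ along a sequence $\epsilon\to0$. Since $UU^*\succeq M_0$, the rows $u_0,\dots,u_{n-1}$ of $U$ are linearly independent.

The linear map $B\mapsto B^{(j)}(t)\bmod\mathcal W_j(t)$ vanishes on $\mathcal L_j(t)$. Hence there is a constant $c$ such that, for all $B\in\mathcal L$,
$$\operatorname{dist}\big(B^{(j)}(t),\mathcal W_j(t)\big)\le c\sum_{i<j}\|B^{(i)}(t)\|.$$
For $B=B_\epsilon$ the right side is $O(\epsilon^{1-j})$. Multiplying by $\epsilon^j/j!$ and passing to the limit gives $u_j\in\mathcal W_j(t)$.

By Lemma 9, $\mathcal W_j(t)$ therefore contains $u_j,\dots,u_{n-1}$ and has dimension at least $n-j$. Now apply (1). ∎

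*Proof of Theorem 4.* Triangular matrices give the upper bound. For the lower bound, fix $H_0\in\mathcal H_n$ and write $A=A_{t,\epsilon}$. Since $AV_P=V_{t+\epsilon P}$, Fact 1 gives $AH_0A^\top\in\mathcal H_n$. Lemma 10 with $M_0=H_0^{-1}$ now proves the claim for $\mathcal H_n^{-1}$.

For $\mathcal H_n$, define the invertible antidiagonal matrix $\hat J$ by $v(x)^\top\hat Jv(y)=(x-y)^{n-1}$. Then $A^\top\hat JA=\epsilon^{n-1}\hat J$, and hence
$$\hat J(AH_0A^\top)\hat J^\top=\epsilon^{2n-2}A^{-\top}(\hat JH_0\hat J^\top)A^{-1}.$$
If $\mathcal L$ contains $K$-factors for $\mathcal H_n$, Lemma 10 applies to $\hat J\mathcal L$ with $M_0=\hat JH_0\hat J^\top$. ∎

## 5 Key Lemma for Moving Subspaces

With a bounded condition number we cannot pass to a limit. The following lemma takes the place of the generic point. Its bound does not depend on the conditioning of the matrices involved.

**Lemma 11 (Key Lemma).** Let $\mathcal L\subseteq\mathbb C^{n\times N}$ have dimension $1\le d\le n^2$. Let $F_1(t),\dots,F_s(t)$, with $s\le n$, be $n\times n$ matrix polynomials of degree at most $n$ that are invertible for all real $t$. Let $0<\rho\le1/(4n^8)$. Then there is $t_0\in[\rho,1-\rho]$ such that, for every $a$, every $|h|\le\rho$ and every $U\in F_a(t_0)\mathcal L$, the orthogonal projection $U'$ of $U$ onto $F_a(t_0+h)\mathcal L$ satisfies
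$$\|U-U'\|_F\le4n^8\rho\,\|U\|_F .$$

*Proof.* Take a basis $B_1,\dots,B_d$ of $\mathcal L$ and put
$$\Omega(t)=\bigotimes_{a=1}^s\big(F_a(t)B_1\wedge\dots\wedge F_a(t)B_d\big).$$
This polynomial has no real zero, and its degree is at most $n^4$. Let $\mu=\max_{[0,1]}\|\Omega\|$, and choose $t_0\in[\rho,1-\rho]$ within distance $\rho$ of a maximizer. By Fact 3, $\|\Omega(t_0)\|\ge\mu/2$ and
$$\|\Omega(t_0+h)-\Omega(t_0)\|\le2n^8\rho\mu\le4n^8\rho\,\|\Omega(t_0)\|.$$
So the angle between the complex lines through $\Omega(t_0)$ and $\Omega(t_0+h)$ has sine at most $4n^8\rho$.

The cosine of this angle is the product, over all $a$, of the cosines of all principal angles between $F_a(t_0)\mathcal L$ and $F_a(t_0+h)\mathcal L$. Each of these principal angles therefore has sine at most $4n^8\rho$. ∎

## 6 Linear Factors with Bounded Condition Number

We place the nodes of Fact 1 in short arithmetic progressions. By Lemma 11, one factor in $\mathcal L$ yields many translates in $\mathcal L$. We choose the weights so that a single linear map sends all these translates close to an independent set. Indexing the nodes by a two-dimensional grid keeps the logarithms of the weights linear in the length of a progression.

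**Lemma 12.** Let $r=m^2$ be a perfect square with $1\le r\le n/6$, and let $\ell\ge36n+602\,r\log(nK)$. Then $d_K(\mathcal H_n(\ell))$ and $d_K(\mathcal H_n(\ell)^{-1})$ are both at least $nr/12$.

*Proof.* Let $\mathcal L$ contain $K$-factors for one of the two families. We may assume $\dim\mathcal L\le n^2$. Put
$$z=nK,\qquad \delta=z^{-13},\qquad \beta=z^4,\qquad A=33^n\delta^{-6r},\qquad q=\lfloor n/(6r)\rfloor .$$

**The nodes.** Let $P\subset[0,1]$ consist of the $n$ smallest of the numbers
$$\frac c{q+1}+i\delta\qquad(0\le c\le q,\ \ 0\le i<6r).$$
We call $c$ the cluster of such a node. Clusters $0,\dots,q-1$ are complete. Nodes in different clusters $c,c'$ are at least $|c-c'|/(2q+2)$ apart, and
$$\prod_{c'\ne c}\frac{|c-c'|}{2q+2}\ge\frac{q!}{(4q+4)^q}\ge(4e)^{-q}\ge11^{-q}.$$
Hence for every $p\in P$,
$$\prod_{p'\in P\setminus\{p\}}|p-p'|\ge11^{-n}\delta^{6r}.\tag{2}$$

Let $Z_t=V_{P+t}$ in the Hankel case and $Z_t=V_{P+t}^{-\top}$ in the inverse case, with columns indexed by $P$. In both cases $Z_t^{-1}$ is a polynomial in $t$ of degree less than $n$. For $t\in[0,1]$, the rows of $V_{P+t}^{-1}$ are Lagrange polynomials for nodes in $[0,2]$. By (2) they have 1-norm at most $A$, so $\kappa(Z_t)\le n^22^nA\le A^2$.

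The matrix $E_h=Z_t^{-1}Z_{t+h}$ does not depend on $t$. If $L_p$ denotes the Lagrange polynomial of $p\in P$, then
$$E_h(p',p)=\begin{cases}L_{p'}(p+h)&\text{in the Hankel case,}\\ L_p(p'-h)&\text{in the inverse case.}\end{cases}\tag{3}$$
By (2), these entries have size at most $A$ when $|h|\le1$.

**The grid.** Let $X=\{0,\dots,m-1\}^2$ and $\phi(x)=x_1+2mx_2$. Then $0\le\phi<2r$ on $X$, and $\phi$ is injective on $X+X$. For $0\le c<q$ and $y,\xi,x\in X$, put
$$p(c,y)=\frac c{q+1}+(2r+\phi(y))\delta,\qquad h(\xi,x)=(\phi(\xi)-\phi(x))\delta .$$
For $h=h(\xi,x)$, the points $p(c,y)\pm h$ belong to $P$. So in both cases (3) gives, for $\eta,y\in X$,
$$E_h\big(p(c',\eta),p(c,y)\big)=\begin{cases}1&\text{if }c'=c\text{ and }y-x=\eta-\xi,\\0&\text{otherwise.}\end{cases}\tag{4}$$

**The weights.** For $0\le c<q$ and $\xi\in X$, let $D_{c,\xi}$ be the diagonal matrix with entry
$$w_\xi(y)=nA\,\beta^{\,2r+1+2\langle\xi,y\rangle}$$
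at $p(c,y)$ for each $y\in X$, and entry $1$ elsewhere. Inner products of points of $X$ lie in $[0,2r)$. For $t\in[0,1]$ we therefore have
$$\kappa(Z_tD_{c,\xi}^2Z_t^\top)\le A^4(nA\beta^{6r+1})^2\le A^7\beta^{14r}\le2^{36n}z^{602r}\le2^\ell .$$
By Fact 1, these matrices belong to the family under consideration.

**The translates.** Apply Lemma 11 to the $qr\le n$ matrix polynomials $D_{c,\xi}^{-1}Z_t^{-1}$ with $\rho=2r\delta$. Here $4n^8\rho\le z^{-3}$. Let $t_0$ be the resulting point.

Fix $(c,\xi)$. The space $\mathcal L$ contains a matrix $Z_{t_0}D_{c,\xi}U$ with $I\preceq UU^*\preceq KI$, and so $\|U\|_F\le\sqrt z$. Let $u_{c,\xi,x}$ be row $p(c,x)$ of $U$. For each $x\in X$, Lemma 11 with $h=h(\xi,x)$ gives a matrix
$$B_{c,\xi,x}=Z_{t_0+h}D_{c,\xi}U'\in\mathcal L,\qquad \|U'\|_F\le\sqrt z,\qquad\|U-U'\|_F\le z^{-2}.$$
We show that these $qr^2$ matrices are linearly independent.

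**Independence.** Define a linear map $\Gamma$ into matrices with rows indexed by pairs $(c',\eta)$, where $0\le c'<q$ and $\eta\in X$. Row $(c',\eta)$ of $\Gamma(B)$ is $\beta^{-\|\eta\|^2}$ times row $p(c',\eta)$ of $Z_{t_0}^{-1}B$. Put
$$Y_{c,\xi,x}=\beta^{\|\xi\|^2}w_\xi(x)^{-1}\,\Gamma(B_{c,\xi,x}).$$
Row $(c',\eta)$ of this matrix is a combination of the rows of $U'$, in which row $p$ has coefficient
$$\beta^{\|\xi\|^2-\|\eta\|^2}\,w_\xi(x)^{-1}\,E_h\big(p(c',\eta),p\big)\,D_{c,\xi}(p,p).$$

If $p$ is not of the form $p(c,y)$, this coefficient has size at most $\beta^{2r}A/(nA\beta^{2r+1})=1/(n\beta)$. If $p=p(c,y)$, then by (4) it vanishes unless $c'=c$ and $y-x=\eta-\xi$. In that case it equals
$$\beta^{\|\xi\|^2-\|\eta\|^2+2\langle\xi,\eta-\xi\rangle}=\beta^{-\|\eta-\xi\|^2}.$$

So row $(c,\xi)$ of $Y_{c,\xi,x}$ is within $\sqrt z/\beta$ of row $p(c,x)$ of $U'$, and every other row has norm at most $2\sqrt z/\beta$. Writing $e_{c,\xi}$ for a standard basis column, we get
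$$\|Y_{c,\xi,x}-e_{c,\xi}u_{c,\xi,x}\|_F\le z^{-2}+2\sqrt{nz}/\beta\le2z^{-2}<1/n .$$

The Gram matrix of the matrices $e_{c,\xi}u_{c,\xi,x}$ is block diagonal. Its blocks are principal submatrices of the matrices $UU^*$, so it is at least $I$. There are at most $n^2$ of these matrices, and perturbing each by less than $1/n$ keeps them independent. Hence $\dim\mathcal L\ge qr^2\ge nr/12$. ∎

*Proof of Theorem 5(a).* Take $c_0=2000$. Then $\ell/2\ge36n$, and the number
$$y=\min\Big\{\frac n6,\ \frac{\ell}{1204\log(nK)}\Big\}$$
is at least $1$. Apply Lemma 12 with the largest perfect square $r\le y$, which is at least $y/4$. ∎

*Proof of Corollary 6.* Take $H\in\mathcal H_n(\ell/4)$ and scale it so that its least eigenvalue is $4n$. Rounding its entries to integers gives a Hankel matrix $\tilde H$ with $\frac78H\preceq\tilde H\preceq\frac98H$. All eigenvalues of $\tilde H$ lie in $[1,2^{\ell/2}]$, so the hypothesis applies to $\tilde H$.

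An additive error of $2^{-\ell}$ is a relative spectral error of at most $2^{-\ell/2}$, both for $\tilde H$ and for $\tilde H^{-1}$. A multiple of the given $B$ is therefore a $2$-factor of $H$, or of $H^{-1}$ in the inverse case. Apply Theorem 5(a) with $K=2$ and with $\ell/4$ in place of $\ell$. ∎

## 7 Approximate Factors from Shifted Orthogonal Polynomials

For the upper bound we keep only some of the orthogonal polynomials and replace the others by shifts of those we keep.

Let $T$ be Hermitian positive definite Toeplitz, and give the polynomials of degree less than $n$ the inner product $g^*Tf$. Multiplication by $x$ preserves the norm whenever the degree stays below $n$. Let $\varphi_0,\dots,\varphi_{n-1}$ be the orthonormal polynomials, with leading coefficients $\lambda_j>0$. The matrix $\Phi$ with these columns satisfies $\Phi\Phi^*=T^{-1}$.

The reversed polynomials $\varphi_j^\#(x)=x^j\overline{\varphi_j(1/\bar x)}$ also have norm one. Szegő's recurrence [Sim05, Section 1.5] states that there are numbers $|\alpha_j|<1$ with
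$$\varphi_{j+1}=\frac{\lambda_{j+1}}{\lambda_j}\big(x\varphi_j-\bar\alpha_j\varphi_j^\#\big),\qquad \varphi_{j+1}^\#=\frac{\lambda_{j+1}}{\lambda_j}\big(\varphi_j^\#-\alpha_jx\varphi_j\big),\tag{5}$$
and that $\lambda_{j+1}\ge\lambda_j$.

*Proof of Theorem 5(b).* Let $\theta=K^{1/12}$ and $R=\lceil\max\{\sqrt n,\ 12\ell/\log K\}\rceil$. If $R>n$, we use triangular matrices. Otherwise we construct a space of dimension at most $9nR$.

By Fact 2 it suffices to treat $T$ and $T^{-1}$ for Toeplitz matrices $T$ with $\kappa(T)\le16^n2^\ell$. Put $\gamma_j=2^j\lambda_j/\lambda_0$. This sequence increases from $1$. Since $\lambda_0^{-2}=T_{0,0}$ and $\lambda_{n-1}^2=(T^{-1})_{n-1,n-1}$,
$$\gamma_{n-1}\le2^{n-1}\sqrt{\kappa(T)}<2^\ell\le\theta^R .$$

Let $w=\lceil n/R\rceil$, so that $w\le R$ and $Rw\le2n$. Call $a\in\{0,\dots,n-w\}$ a *checkpoint* if $w$ divides $a$ or if $\lfloor\log_\theta\gamma_a\rfloor>\lfloor\log_\theta\gamma_{a-1}\rfloor$. There are at most $2R$ checkpoints.

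For $j\le n-w$, the last checkpoint $a\le j$ satisfies $j-a<w$ and $\gamma_j/\gamma_a\le\theta$. By (5), $\varphi_j$ is then a combination of the polynomials $x^i\varphi_a$ and $x^i\varphi_a^\#$ with $i<w$, and the coefficients have 1-norm at most $\theta$.

Form $B_0$ from the blocks
$$[\,f,\ xf,\ \dots,\ x^{w-1}f\,],\qquad f\in\{\varphi_a,\varphi_a^\#\},\quad a\text{ a checkpoint}.$$
Pad with zero blocks to exactly $4R$ blocks, and append the $w-1$ columns $\varphi_j$ with $j>n-w$.

There are at most $9n$ columns, each of norm at most one in our inner product. Thus $\operatorname{tr}(B_0^*TB_0)\le9n$, which gives $B_0B_0^*\preceq9nT^{-1}$. Also $\Phi=B_0Y$ for some $Y$ with $\|Y\|_F^2\le n\theta^2$, which gives $T^{-1}\preceq n\theta^2B_0B_0^*$.

For $n\ge6$ and $K\ge n^4$ we have $9n^2\theta^2\le K$. So $B=\sqrt n\,\theta B_0$ is a $K$-factor of $T^{-1}$, and $TB$ is a $K$-factor of $T$. Both consist of $4R$ Toeplitz blocks of size $n\times w$ followed by $w-1$ further columns. Such matrices form a linear space of dimension at most $9nR$. ∎

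## 8 Symmetric Factorization by Short Products

The Hankel matrix $V_PW^2V_P^\top$ has the factors $V_PWO$, where $O$ is any matrix with orthonormal rows. We use the choice of $O$ to share one small factor among many subsets of the nodes.

**Definition 2.** A real $m\times m$ matrix $G$ *separates* a set $Q$ of $m$ real numbers if the vectors $G(p)$, $p\in Q$, are nonzero and pairwise orthogonal.

For example, $V_Q^{-\top}$ separates $Q$. We first record how to express a modular multiplication.

**Lemma 13.** Let $e,f,g$ be real polynomials with $\deg f\ge1$ and $\deg e+\deg f\le n$. On polynomials of degree less than $m$, the map $h\mapsto e\cdot(gh\bmod f)$ has a matrix of the form
$$\begin{bmatrix}T_1&T_2\end{bmatrix}\begin{bmatrix}I\\T_3\end{bmatrix},$$
where $T_1,T_2$ are $n\times m$ Toeplitz and $T_3$ is $m\times m$ Toeplitz.

*Proof.* We may assume $\deg g<\deg f$. Expand $g/f=\sum_{i\ge1}s_ix^{-i}$. The quotient of $gh$ by $f$ is the polynomial part of $hg/f$. Its $a$-th coefficient is $\sum_{b>a}s_{b-a}h_b$, which defines $T_3$. Now $e\cdot(gh\bmod f)=egh-ef\cdot(T_3h)$ has degree less than $n$. Let $T_1$ and $T_2$ be multiplication by $eg$ and by $-ef$, truncated to the first $n$ coefficients. ∎

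**Lemma 14.** Let $n=rm$. There are real linear spaces $\mathcal A_1,\mathcal A_2$, of total dimension at most $6n^2/m$, with the following property. Every set $P$ of $n$ reals has a subset $Q$ of size $m$ such that, whenever $G$ separates $Q$, some matrix $A_1A_2(I_r\otimes G)$ with $A_i\in\mathcal A_i$ separates $P$.

*Proof.* Sort $P$ as $p_1<\dots<p_n$. For $1\le c\le r$ let $P_c=\{p_c,p_{c+r},\dots,p_{c+(m-1)r}\}$. Let $f_c$ be the monic polynomial with root set $P_c$, and let $f=f_1\cdots f_r$. We take $Q=P_1$ and write its elements as $y_1<\dots<y_m$.

We claim that for each $c$ there is a polynomial $g_c$ such that $G_c=g_cG\bmod f_1$ separates $P_c$. For $c=1$ take $g_1=1$. For $c>1$, write
$$\frac{f_c(x)}{f_1(x)}=1-\sum_{b=1}^m\frac{a_b}{x-y_b},\qquad a_b=-\frac{f_c(y_b)}{f_1'(y_b)} .$$
The sets $P_1$ and $P_c$ interlace, with $P_1$ first, so every $a_b$ is positive. Each $t\in P_c$ satisfies $\sum_ba_b/(t-y_b)=1$. Subtracting two such equations gives
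$$\sum_b\frac{a_b}{(t-y_b)(t'-y_b)}=0\qquad(t\ne t'\text{ in }P_c).\tag{6}$$

The vectors $o_b=G(y_b)/\|G(y_b)\|$ are orthonormal. Define
$$G_c(x)=\sum_b\sqrt{a_b}\,\frac{f_1(x)}{x-y_b}\,o_b .$$
By (6), $G_c$ separates $P_c$. It has degree less than $m$, and each $G_c(y_b)$ is a scalar multiple of $G(y_b)$. Interpolating these scalars gives $g_c$, which proves the claim.

Now consider
$$G'=\big[\,(f/f_1)G_1,\ \dots,\ (f/f_r)G_r\,\big].$$
At a point of $P_c$, only the $c$-th block is nonzero, and it is a nonzero multiple of the value of $G_c$. So $G'$ separates $P$.

Applying Lemma 13 to each block gives $G'=A_1A_2(I_r\otimes G)$. Here $A_1$ consists of $2r$ Toeplitz blocks of size $n\times m$, which requires dimension at most $4rn$. The matrix $A_2$ is block diagonal with $r$ blocks $\left[\begin{smallmatrix}I\\T_3\end{smallmatrix}\right]$. Such matrices span a space of dimension at most $1+r(2m-1)\le2n$. ∎

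The cost of a step is $O(n^2/m)$. As the problem shrinks, the same budget therefore buys a larger reduction, and the sizes fall doubly exponentially.

*Proof of Theorem 7.* Let $2^L$ be the least power of two that is at least $n$. Put
$$s=\Big\lceil\frac L{2^j-1}\Big\rceil,\qquad n_i=\max\big\{1,\ 2^{L-i-s(2^i-1)}\big\}.$$
Let $J$ be the first index with $n_J=1$, so that $1\le J\le j$. For $i<J$ we have $n_i^2/n_{i+1}\le2^{L+s+1-i}$.

Given any set of $n_0=2^L$ reals, apply Lemma 14 with the successive sizes $n_0,n_1,\dots,n_{J-1}$. Separate the last subset by an unstructured matrix, which has $n_{J-1}^2=n_{J-1}^2/n_J$ entries. Taking a Kronecker product with an identity preserves both matrix products and the dimensions of linear spaces. So every set of $n_0$ reals is separated by a product of $2J-1$ matrices from fixed spaces, of total dimension at most
$$6\sum_{i<J}\frac{n_i^2}{n_{i+1}}\le24\cdot2^{L+s}=O\big(n^{1+1/(2^j-1)}\big).$$

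Now write $H=V_PW^2V_P^\top$ with $W=\operatorname{diag}(w_p)$, using Fact 1. Extend $P$ to a set of $n_0$ reals, and let $G$ be such a product separating this set. Let $O$ be the $n\times n_0$ matrix with orthonormal rows $G(p)/\|G(p)\|$, $p\in P$.

An exact factor of $H$ is
$$V_PWO=\Big[\sum_{p\in P}\frac{w_p}{\|G(p)\|}\,p^{a+b}\Big]_{a<n,\ b<n_0}\cdot G ,$$
which is a Hankel matrix times $G$.

An exact factor of $H^{-1}$ is
$$V_P^{-\top}W^{-1}O=gG\bmod f ,$$
where $f=\prod_{p\in P}(x-p)$ and $g$ interpolates the values $1/(w_p\|G(p)\|)$ on $P$. By Lemma 13, this is a product of two structured matrices and $G$.

In either case we add at most two matrices and $O(n)$ dimensions. Taking $j=\lceil\log(L+1)\rceil$ gives the last statement of the theorem. ∎

## 9 Discussion and Conclusion

For linearly structured factors, subtraction is the only source of savings: it lowers the dimension from $n(n+1)/2$ to $O(n)$. Polynomially bounded cancellation still requires $\Omega(n^2/\log n)$ parameters at condition number $2^{O(n)}$. Multiplication, on the other hand, brings the count back to $O(n)$ with only $O(\log\log n)$ matrices.

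Three questions remain open.

1. For $K<n^4$, Theorem 5(a) and the triangular upper bound can differ by a factor of order $\log n$. We do not know which is closer to the truth.
2. The construction in Section 7 gives a $K$-factor $B$, but it gives no structure for a matrix $C$ with $BB^*-CC^*=M$. For exact differences with bounded cancellation, we therefore have the lower bound but no matching construction.
3. Conjecture 8 is open already for products of two matrices.

## References

[AG88] G. S. Ammar and W. B. Gragg. Superfast solution of real positive definite Toeplitz systems. *SIAM J. Matrix Anal. Appl.* 9, 1988.

[Ave19] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. arXiv:1806.08656.

[Bec00] B. Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. *Numer. Math.* 85, 2000.

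[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.

[BT17] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494.

[Gal74] A. Galligo. À propos du théorème de préparation de Weierstrass. *Lecture Notes in Math.* 409, 1974.

[GE94] M. Gu and S. C. Eisenstat. A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem. *SIAM J. Matrix Anal. Appl.* 15, 1994.

[Gha23] M. Ghadiri. On symmetric factorizations of Hankel matrices. arXiv:2307.00805.

[GS72] I. Gohberg and A. Semencul. On the inversion of finite Toeplitz matrices and their continuous analogs. *Mat. Issled.* 7, 1972.

[Hor00] M. Horodecki. Optimal compression for mixed signal states. arXiv:quant-ph/9905058.

[JK26] J.-H. Ju and T. Kim. Structured matrix factorization length. arXiv:2606.07407.

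[Kel26] J. A. Kelner. Solving linear systems in $\tilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101.

[KKM79] T. Kailath, S.-Y. Kung and M. Morf. Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.* 68, 1979.

[KV19] M. Kumar and B. L. Volk. Lower bounds for matrix factorization. arXiv:1904.01182.

[PV21] R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. *SODA*, 2021.

[Sim05] B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1.* American Mathematical Society, 2005.

[SS96] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity* 6, 1996.

[YL16] K. Ye and L.-H. Lim. Every matrix is a product of Toeplitz matrices. arXiv:1307.5132.
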